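# Sequential Sampling with Arbitrary Queries: A Converse to the Union Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard way to make a sampling algorithm correct at all times is to answer at geometrically spaced steps and add up the error probabilities. We prove that this method is optimal up to constant factors, however the data are accessed. From any algorithm that is correct at all times with probability $1-\delta$, we construct fixed-budget algorithms that use $1+\eta$ times as many steps and whose error probabilities sum to $O_\eta(\delta)$. Queries may be adaptive or quantum. We need only that answers can be checked with constant confidence, which is automatic for estimation. Fixed-budget lower bounds therefore yield laws of the iterated logarithm for all algorithms. For races over an unlimited pool of hypotheses, we show that the best almost sure error after $t$ evaluations is $\sqrt{2\ln\ln t/t}\cdot\ln\ln\ln t$, including the constant. For quantum phase estimation it is $\ln\ln t/t$, within a factor of 4.

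**Key words:** Sequential sampling, adaptive queries, union bound, law of the iterated logarithm, Hoeffding races, phase estimation.

## 1 Introduction

The user of a sampling algorithm often does not know in advance how much accuracy will be needed. It is then convenient to have an algorithm that runs forever and keeps improving its answer, with probability at most $\delta$ of *ever* being wrong. Gavaldà and Watanabe [9] proposed such an algorithm as the basic module of sequential sampling. They also gave a recipe for building one: bound the error probability at each of a sequence of checkpoints, preferably geometric, and make the bounds sum to $\delta$.

They pointed out that few tools exist for deciding whether a cleverer design could do much better. Their own lower bounds concern one estimator, the observed frequency, at one time step. There are two obstacles to a general answer.

(1) Errors at different times may be strongly correlated. An algorithm that wrongly discards a hypothesis may stay wrong forever. Its error probabilities then have an infinite sum, although their union has probability $\delta$. Stopping it at time $t$ gives a fixed-budget algorithm of confidence only $1-\delta$, so the obvious reduction cannot detect any price for being correct at all times.

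(2) The published arguments that do detect such a price (Section 2) use likelihoods of i.i.d. examples. Many sampling algorithms choose what to observe, as Hoeffding races [17] do. Their answer need not be a number, and for quantum queries there is no such likelihood to work with.

Our results are as follows.

1. We give a black-box reduction from algorithms that are correct at all times to fixed-budget algorithms with *summable* error probabilities (Theorem 1). It loses a factor $1+\eta$ in the number of steps, so it preserves leading constants. It needs a checker of constant confidence. Section 6 constructs one for every estimation task and for hypothesis selection.
2. We deduce that correctness at all times is governed, in both directions, by a series of fixed-budget Bayes errors (Theorem 2). Thus the union bound at geometric checkpoints is a complete design method, provided that the split of $\delta$ among checkpoints may depend on the instance.
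3. We derive two laws of the iterated logarithm that hold for all algorithms. For races over an unlimited pool, the classical rate must be multiplied by exactly $\ln\ln\ln t$ (Theorems 3 and 4). For quantum phase estimation, the Heisenberg rate $1/t$ must be multiplied by $\ln\ln t$ (Theorems 5 and 6).

## 2 Previous Work

We group the closest results into four examples.

**Example 1.** Estimates that are valid at all times go back to Darling and Robbins [5]; see [13] for a modern account. Summable error schedules remain a standard construction, also with adaptive queries [16]. Russell and Zilberstein [19] showed that doubling turns fixed-budget algorithms into an interruptible one with slowdown 4. Our reduction goes in the opposite direction.

**Example 2.** Farrell [7] proved that an iterated logarithm is necessary for sequential tests in exponential families. Kirichenko and Grünwald [15] proved this for all estimators of a Gaussian mean, and asked when time-uniform and fixed-sample rates differ in general. See [20] for a recent Gaussian result. The work closest to ours is that of Duchi and Haque [6]. They sum conditional error probabilities along a binary tree of instances that are close in Kullback–Leibler divergence. This gives $\Omega(\sqrt{\ln\ln t/t})$ for regular real parameters and i.i.d. examples. We also count first errors, but we make no assumption on the distributions.

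**Example 3.** Carpentier and Valko [4] studied selection from an unlimited pool with a known budget. When good hypotheses are plentiful, the error has order $t^{-1/2}$. Answering a question of Grossman and Moshkovitz [12], Gong and Sellke [11] proved that, for Bernoulli observations and fixed accuracy, the best failure probability is $\exp(-(c+o(1))t/\ln^2t)$. Section 4 uses two of their ideas, a slowly moving threshold and a slowly drifting adversary. We give separate proofs because our accuracy tends to 0.

**Example 4.** Quantum frequency estimation is built on phase estimation [3]. Imai and Hayashi [14] found the optimal tail behavior of phase estimation with a fixed budget. Lemmas 2 and 3 are versions of their result in the joint limit that we need.

For Examples 3 and 4 we know of no earlier determination of the optimal almost sure rate. Our reduction also borrows the notion of a program checker [2], and it is related in spirit to backtracking in noisy search [8].

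## 3 Our Framework and a Generic Reduction

An algorithm works on an unknown *instance* $\theta\in\Theta$ in *steps* of unit cost. A step may read an example, evaluate a chosen hypothesis, or call a classical or quantum oracle. Computation and coin tosses are free.

Our only assumption on the model is that algorithms can be used as subroutines. We may start fresh copies, suspend them and resume them. On a fixed instance the copies behave independently, and their costs add. All sets and maps are assumed measurable.

A *task* specifies, for every instance $\theta$ and *level* $k\ge0$, two sets of answers $C_k(\theta)\subseteq C_k^+(\theta)$. We call their members *correct* and *acceptable*, respectively. For example, they may be the estimates with error at most $\epsilon_k$ and at most $1.01\,\epsilon_k$. An answer may also be an object, such as a hypothesis, that can be examined only by further steps.

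A sequential algorithm $A$ gives an answer $a_k$ after $2^k$ steps, for every $k$. It is *$\delta$-valid on $\theta$* if

$$\Pr_\theta[\,\forall k:\ a_k\in C_k(\theta)\,]\ \ge\ 1-\delta .$$

We require nothing at other times, which only strengthens our lower bounds.

An *auditor of cost* $s\ge1$ is an algorithm that takes a level $j$ and an answer $a$, and uses at most $s2^j$ steps. On every instance, it accepts a correct answer with probability at least $2/3$, and it rejects an unacceptable one with probability at least $2/3$. No guarantee across levels is required of it.

Fix $A$, an auditor, and $\eta\in(0,1)$. Figure 1 defines a fixed-budget algorithm $B_k$. It looks for a copy of $A$ whose *old* answers pass an audit. Old answers are cheap to check, and a copy discarded early has cost little. Recent answers are not checked at all. This is affordable because a copy makes its first error only once, so that error is recent for only a few values of $k$.

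> **procedure** $B_k$
> &emsp;$g:=\lceil\log_2(79s/\eta)\rceil$;
> &emsp;**for** $n:=1,2,\dots$ **do**
> &emsp;&emsp;start a fresh copy of $A$; $\ \ell:=k-g-n$;
> &emsp;&emsp;**for** $j:=0$ **to** $\ell$ **do**
> &emsp;&emsp;&emsp;advance the copy until it gives $a_j$;
> &emsp;&emsp;&emsp;run $13(\ell-j+2)$ independent audits of $(j,a_j)$;
> &emsp;&emsp;**end-for**
> &emsp;&emsp;**if** every audited $a_j$ was accepted by a strict majority **then**
> &emsp;&emsp;&emsp;advance the copy until it gives $a_k$; output $a_k$ and stop;
> &emsp;**end-for**

Figure 1: The Generic Reduction

### 3.1 Analysis

**Theorem 1.** Algorithm $B_k$ always stops within $(1+\eta)2^k$ steps. For every $\delta<1$ and every instance $\theta$ on which $A$ is $\delta$-valid,

$$\sum_{k\ge0}\Pr_\theta[\,B_k\notin C_k^+(\theta)\,]\ \le\ \Big(2\log_2\frac s\eta+20\Big)\frac{\delta}{(1-\delta)^2}.\tag{1}$$

**Remark.** 1. The reduction does not know $\delta$. Any positive probability of success makes the series converge.

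2. The logarithm in (1) is necessary. Suppose that a level-$k$ answer can be produced only by $2^k$ steps of a single run. Suppose also that each run is spoiled from the start with probability $\delta$, and that only a separate inspection of $s$ steps reveals this. If $\eta2^k<s$, the budget cannot pay for both an answer and an inspection. The sum is then at least $\delta\log_2(s/\eta)$ for any choice of algorithms. If no inspection is available, the sum is infinite.

**Proof.** Call the $n$th iteration of the outer loop *attempt* $n$. An attempt with $\ell<0$ audits nothing and passes, so $B_k$ stops. Before its **if** statement, attempt $n$ uses at most

$$2^\ell\Big(1+13s\sum_{r\ge0}(r+2)2^{-r}\Big)=2^\ell(1+78s)\le 79s\,2^{k-g-n}\le\eta\,2^{k-n}$$

steps. These bounds sum to $\eta2^k$. Finishing the chosen copy takes at most $2^k$ more steps.

Suppose that $a_j$ is either correct or unacceptable. By Hoeffding's inequality, the majority verdict on it is wrong with probability at most

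$$e^{-13(\ell-j+2)/18}\le2^{-(\ell-j+2)}.$$

These bounds sum to at most $1/2$ over $j\le\ell$. So each attempt passes with probability at least $(1-\delta)/2$. Attempt $n$ is therefore reached with probability at most $q^{n-1}$, where $q=(1+\delta)/2$.

Let $f_j$ be the probability that the first unacceptable answer of $A$ occurs at level $j$. Then $\sum_jf_j\le\delta$. For attempt $n$ to output an unacceptable answer, its copy must have its first unacceptable answer at some level $j\le k$. That answer must either be unaudited or be wrongly accepted. Since attempts are independent,

$$\Pr_\theta[B_k\notin C_k^+(\theta)]\le\sum_{n\ge1}q^{n-1}\sum_{j\le k}f_j\,w_n(k-j),\qquad w_n(d)=\begin{cases}1,&d<g+n,\\ 2^{-(d-g-n+2)},&d\ge g+n.\end{cases}$$

We have $\sum_{d\ge0}w_n(d)=g+n+1/2$. Summing over $k$, the left side of (1) is at most

$$\delta\sum_{n\ge1}q^{n-1}\Big(g+n+\frac12\Big)=\delta\Big(\frac{2g+1}{1-\delta}+\frac4{(1-\delta)^2}\Big).$$

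Finally, $2g+5\le2\log_2(s/\eta)+20$. $\square$

### 3.2 Efficiency

Given any algorithms $B_k$ with budgets $(1+\eta)2^k$, the *doubling algorithm* runs $B_0,B_1,\dots$ from scratch, one after another, and displays the latest answer. If $B_k$ is the last one finished at time $t$, then

$$2^k>t/(4+4\eta).\tag{2}$$

By Theorem 1, every sequential algorithm can thus be replaced by a doubling algorithm whose correctness follows from the union bound alone. The price is the slowdown (2), the factor in (1), and the passage from correct to acceptable answers.

This equivalence has a dual form. For a prior $\pi$ on $\Theta$, let $R_k(\pi)$ be the infimum, over algorithms of at most $(1+\eta)2^k$ steps, of the $\pi$-average probability of an answer outside $C_k^+(\theta)$. Define

$$V=\sup_\pi\ \sum_{k\ge0}R_k(\pi),$$

where $\pi$ ranges over finitely supported priors. Let $S_k\subseteq[0,1]^\Theta$ consist of the vectors that bound, coordinatewise, the error probabilities of some algorithm with that budget.

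**Theorem 2.** (a) If the task has an auditor of cost $s$ and some algorithm is $\delta$-valid on every instance, then $V$ is at most the right side of (1).

(b) Suppose that $\Theta$ is finite, or that each $S_k$ is closed in the product topology. If $V<\delta$, there is a doubling algorithm whose error probabilities sum to at most $\delta$ on every instance.

**Proof.** For (a), average (1) over $\pi$.

For (b), the closure $\bar S_k$ is compact. It is convex because algorithms may be randomized. Take a finite $\Theta_0\subseteq\Theta$ and an integer $K$. The minimax theorem gives $(p_k)\in\prod_k\bar S_k$ such that $\sum_{k\le K}p_k(\theta)\le V$ for all $\theta\in\Theta_0$.

As $\Theta_0$ and $K$ vary, these conditions define closed sets with the finite intersection property. Hence some $(p_k)$ satisfies $\sum_kp_k(\theta)\le V$ for all $\theta$. If the $S_k$ are closed, we are done. If $\Theta$ is finite, approximate $p_k$ by a member of $S_k$ within $(\delta-V)2^{-k-1}$. $\square$

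### 3.3 A Recipe for Lower Bounds

**Step 1.** Express the rate to be refuted by sets $C_k$, and choose slightly larger sets $C_k^+$.

**Step 2.** Find an auditor that works at all sufficiently large levels.

**Step 3.** Show that $\sum_kR_k(\pi)=\infty$ for some prior $\pi$ and some $\eta>0$. This involves fixed budgets only.

**Step 4 (Conclusion).** Then for no $k_0$ and $p>0$ can an algorithm be correct at all levels $k\ge k_0$ with probability at least $p$ on every instance. Otherwise, increase $k_0$ until the auditor works, and declare all answers correct below $k_0$. Theorem 1 applies with $\delta=1-p$, and averaging (1) over $\pi$ contradicts Step 3.

## 4 Case Study (1): Races over an Unlimited Pool

The algorithm may draw new hypotheses from a pool at any time. Each hypothesis $h$ has a hidden cost $\Delta(h)$. The costs are independent and exponential with mean 1, so the best cost in the pool is 0. A step evaluates a hypothesis chosen by the algorithm, and returns its cost plus independent $N(0,1)$ noise. After $t$ steps the algorithm recommends a hypothesis $h_t$. There is only one instance, since the law of the pool is fixed.

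We show that the optimal almost sure rate is

$$r_t\stackrel{\rm def}{=}\sqrt{\frac{2\ln\ln t}{t}}\ \ln\ln\ln t .$$

### 4.1 An Upper Bound

**Theorem 3.** For every $c>1$ there is an algorithm with $\limsup_t\Delta(h_t)/r_t\le c$ almost surely.

**Proof.** Fix a small $\gamma>0$. Choose $\kappa\in(0,1/2]$ such that

$$\int_0^\infty\min(\kappa,y^{-1-\gamma})\,dy\le1/4,\tag{3}$$

and an integer $K\ge2$ such that $2/\sqrt K+e^{-\gamma K}+e^{-\gamma^2K/2}\le\kappa$.

We first describe a *stage* with parameters $\epsilon$ (small) and $L$ (large). It produces and tests independent candidates until one is accepted. Put

$$b=\frac\epsilon{\ln L},\qquad\lambda=\frac{(1-\gamma)b^2}2,\qquad n_0=\Big\lceil\frac K{\epsilon^2}\Big\rceil,\qquad n_1=\Big\lceil\frac{L\ln L}{\epsilon^2}\Big\rceil .$$

**Step 1 (Producing a candidate).** Draw $2^J$ hypotheses, where $J=\lceil\log_2(K/\epsilon)\rceil$, and play a knockout tournament. A match in round $r$ evaluates each player $m_r=K4^r(J-r+1)^4$ times, and the smaller average wins. The tournament takes $\sum_r2^{J-r+1}m_r=O(1/\epsilon^2)$ steps, with a constant that depends on $K$.

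Condition on the position and cost of the best player. The other costs exceed its cost by independent exponential variables. Its opponent in round $r$ comes from a fixed set of $2^{r-1}$ players. The gap between them is therefore at least the minimum of $2^{r-1}$ exponentials, whose density is at most $2^{r-1}$. With $\Phi$ the standard normal distribution function, the best player loses in round $r$ with probability at most

$$2^{r-1}\int_0^\infty\Big(1-\Phi\big(x\sqrt{m_r/2}\big)\Big)dx=\frac{2^{r-1}}{\sqrt{\pi m_r}}\le\frac1{\sqrt K\,(J-r+1)^2}.$$

The best cost exceeds $\gamma\epsilon$ with probability at most $e^{-\gamma K}$. So the winner's cost exceeds $\gamma\epsilon$ with probability at most $2/\sqrt K+e^{-\gamma K}$.

**Step 2 (Testing it).** Let $\bar X_n$ be the average of $n$ fresh evaluations of the winner. Reject it at the first $n\in[n_0,n_1]$ for which

$$\bar X_n>\tau_n\stackrel{\rm def}{=}2\gamma\epsilon+b\sum_{m=n_0+1}^n\frac1m .$$

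Call this time $T$. If there is no such $n$, accept and put $T=\infty$.

We use Ville's inequality: a nonnegative martingale of mean 1 ever reaches $y$ with probability at most $1/y$. Applied to the exponential martingale of the noise, it shows that $\bar X_n-\Delta>\gamma\epsilon$ for some $n\ge n_0$ with probability at most $e^{-\gamma^2K/2}$. Together with Step 1, this gives $\Pr[T<\infty]\le\kappa$.

Next we show that late rejections are rare, whatever the cost of the candidate. The differences $Y_m=\bar X_{m+1}-\bar X_m$ are independent centered Gaussians of variance $1/(m(m+1))$. Define

$$W_n=\sum_{m=n_0}^{n-1}mY_m,\qquad V_n=\mathrm{Var}(W_n)=\sum_{m=n_0}^{n-1}\frac m{m+1}.$$

If $T=n$, then $\bar X_n-\bar X_l>\tau_n-\tau_l$ for $n_0\le l<n$. That is,

$$\sum_{m=l}^{n-1}\Big(Y_m-\frac b{m+1}\Big)>0 .$$

Add these inequalities, with weight $n_0$ for $l=n_0$ and weight 1 for the others. We obtain $W_n\ge bV_n$, so the martingale $\exp(bW_n-b^2V_n/2)$ is at least $\exp(b^2V_n/2)$. For small $\epsilon$ we have $V_n\ge(1-\gamma^2)(n-n_0)$. Ville's inequality now gives, for $x\ge0$,

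$$\Pr[\,n_0+x\le T<\infty\,]\le\min(\kappa,e^{-(1+\gamma)\lambda x}).$$

By (3), $E[e^{\lambda(T-n_0)};\,T<\infty]\le1/4$.

**Step 3 (One stage).** The tournament and the first $n_0$ evaluations take $O(1/\epsilon^2)$ steps, and $\lambda/\epsilon^2\to0$ as $L\to\infty$. So for large $L$, the total time $T'$ spent on a candidate satisfies $E[e^{\lambda T'};\text{ rejected}]\le1/2$. Summing over the number of rejected candidates, the duration $D$ of the stage satisfies

$$E[e^{\lambda D}]\le4e^{\lambda n_1}\le\exp(L/\ln L).\tag{4}$$

For large $L$ we also have $\tau_{n_1}\le2\gamma\epsilon+b\ln(L\ln L)\le(1+3\gamma)\epsilon$. The expected number of candidates is at most 2. Therefore

$$\Pr[\text{the accepted candidate has cost}>(1+4\gamma)\epsilon]\le2\exp(-\gamma^2L\ln L/2).\tag{5}$$

**Step 4 (Conclusion).** Run independent stages $i=i_0,i_0+1,\dots$, with $i_0$ large, $\epsilon_i=(1+\gamma)^{-i}$ and $L_i=\ln i$. Always recommend the last accepted candidate.

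For $j\le i$ we have $\lambda_i/\lambda_j\le(1+\gamma)^{-2(i-j)}$. By Jensen's inequality and (4),

$$E\exp\Big(\lambda_i\sum_{j\le i}D_j\Big)\le\prod_{j\le i}\big(E\,e^{\lambda_jD_j}\big)^{\lambda_i/\lambda_j}=i^{o(1)} .$$

So stage $i$ ends after time $t_i=(1+\gamma)L_i/\lambda_i$ with probability at most $i^{-1-\gamma+o(1)}$. Both this bound and (5) are summable in $i$. Almost surely, then, every sufficiently late stage $i$ ends by time $t_i$, and the recommendation during it has cost at most $(1+4\gamma)(1+\gamma)\epsilon_i$.

Since $\ln\ln t_i\sim L_i$, we have $r_{t_i}\sim\epsilon_i\sqrt{(1-\gamma)/(1+\gamma)}$. As $r_t$ is eventually decreasing, the limit superior is at most $1+O(\gamma)$. $\square$

### 4.2 A Lower Bound

**Theorem 4.** Every algorithm satisfies $\limsup_t\Delta(h_t)/r_t\ge1$ almost surely.

**Remark.** A sequential algorithm may keep a stock of hypotheses tested earlier, and its errors may depend on one another in any way. By Theorem 1, we need not analyze such strategies. The following fixed-budget bound is enough.

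**Lemma 1.** Let $\epsilon\le1$ and $N=t\epsilon^2$. As $N\to\infty$, every algorithm of at most $t$ steps recommends a hypothesis of cost greater than $\epsilon$ with probability at least

$$\exp\Big(-(1+o(1))\frac N{2\ln^2N}\Big).$$

**Proof.** We may assume that the algorithm is deterministic, has $t+1$ hypotheses, and makes exactly $t$ evaluations. The transcript $x\in\mathbb R^t$ determines the recommendation, the number $n_i$ of evaluations of hypothesis $i$, and their results $x_{ij}$. Write $\ln_+=\max(\ln,0)$ and put

$$M_0=\frac{\ln^6N}{\epsilon^2},\qquad M_1=\frac t{\ln^3N},\qquad b=\frac\epsilon{\ln(M_1/(eM_0))}\sim\frac\epsilon{\ln N},$$

$$u_j=b\ln_+\frac j{M_0},\qquad v_i=b\ln_+\frac{n_i}{eM_0}.$$

We make one exception: if the recommended hypothesis has $n_i<M_1$, its $v_i$ is set to $\epsilon$. Thus $v=(v_i)$ is a function of $x$, and the recommended hypothesis always has $v_i\ge\epsilon$. For large $N$, all $v_i$ and all $u_j$ with $j\le t$ lie in $[0,2\epsilon]$. At most $t/M_0+1\le2N/\ln^6N$ of the $v_i$ are nonzero.

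Let $p(\Delta,x)$ be the true joint density of the costs and the transcript. Let $q(\Delta,x)$ be their density in another experiment $Q$. Under $Q$ the costs have the same law, but $x_{ij}=\Delta_i+u_j+z_{ij}$ with standard Gaussian noise $z_{ij}$.

For each $x$, shift the costs by $v(x)$. All shifted cost vectors are failures, so Jensen's inequality gives

$$\Pr[\text{failure}]\ge\int\!\!\int_{\Delta>0}p(\Delta+v(x),x)\,d\Delta\,dx=E_Q[e^{-\Lambda}]\ge e^{-E_Q\Lambda}.$$

Here, with $Z_i=\sum_{j\le n_i}z_{ij}$,

$$\Lambda=\ln\frac{q(\Delta,x)}{p(\Delta+v,x)}=\sum_iv_i+\sum_{i,j}u_jz_{ij}-\sum_iv_iZ_i+\frac12\sum_i\sum_{j\le n_i}(u_j-v_i)^2 .$$

We bound the four terms in turn.

- The first is $O(N/\ln^6N)$.
- The second is a sum of $t$ martingale differences, so its mean is 0.
- Each step increases $\sum_iZ_i^2$ by 1 in conditional expectation. By Cauchy–Schwarz, the third term has mean at most $(8\epsilon^2N/\ln^6N)^{1/2}\,t^{1/2}=O(N/\ln^3N)$.
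- In the fourth, the exceptional hypothesis contributes at most $2\epsilon^2M_1=O(N/\ln^3N)$. Any other hypothesis with $n_i\le M_0$ contributes 0. For the rest, $|u_j-v_i|\le b\,|1+\ln(j/n_i)|$. Since $M_0\to\infty$ and $\int_0^1(1+\ln y)^2dy=1$, each contributes at most $(1+o(1))\,n_ib^2/2$.

Altogether,

$$E_Q\Lambda\le(1+o(1))\frac{tb^2}2+O\Big(\frac N{\ln^3N}\Big)=(1+o(1))\frac N{2\ln^2N}.\qquad\square$$

**Proof of Theorem 4.** We follow Section 3.3. Fix $c<1$, and choose $\rho,\eta\in(0,1)$ with $c'=c^2(1+2\rho)^2(1+\eta)<1$. For large $k$ let $\epsilon_k=c\,r_{2^k}$. Call a hypothesis correct if its cost is at most $\epsilon_k$, and acceptable if its cost is at most $(1+2\rho)\epsilon_k$.

The auditor evaluates the hypothesis $2^k$ times and accepts if the average is at most $(1+\rho)\epsilon_k$. It works at all large levels, because $2^k\epsilon_k^2\to\infty$.

Lemma 1 applies with $N\sim2c'\ln k\,(\ln\ln k)^2$. It gives $R_k\ge k^{-c'-o(1)}$, whose sum diverges. Hence, for every $k_0$, the probability of being correct at all levels $k\ge k_0$ is 0. Now let $c\to1$ along a sequence. $\square$

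### 4.3 Efficiency

Inverting $r_t$, the time needed to reach cost $\epsilon$ and never exceed it again is

$$\frac2{\epsilon^2}\,\ln\ln\frac1\epsilon\,\Big(\ln\ln\ln\frac1\epsilon\Big)^2 .$$

More precisely, any constant above 2 can be achieved almost surely for all small $\epsilon$, while a constant below 2 is achieved with probability 0. For one prescribed $\epsilon$ and constant confidence, the tournament alone needs only $O(1/\epsilon^2)$ steps.

## 5 Case Study (2): Quantum Phase Estimation

Now the instance is an angle $\theta\in\mathbb R/2\pi\mathbb Z$, and a step applies the gate $\mathrm{diag}(1,e^{i\theta})$ to one qubit. All other gates and measurements are free, and quantum memory is unlimited. After $t$ steps the algorithm announces a classical estimate $\theta_t$. We write $|\cdot|$ for distance on the circle. In both lemmas below, $o(1)$ refers to $\epsilon\to0$ and $n\epsilon\to\infty$, and $T_n$ is the Chebyshev polynomial of degree $n$.

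### 5.1 An Upper Bound

**Lemma 2.** With $n$ steps, every $\theta$ can be estimated within $\epsilon$ with failure probability at most $\exp(-(1-o(1))n\epsilon)$.

**Proof.** Let $m=\lceil1/\epsilon\rceil$ and

$$G(x)=T_{n-m+1}\Big(\frac{\cos(x/2)}{\cos(\epsilon/2)}\Big)\,\frac{\sin(mx/2)}{\sin(x/2)} .$$

Then $e^{inx/2}G(x)=\sum_{l=0}^nc_le^{ilx}$ for some coefficients $c_l$. Prepare the state proportional to $\sum_lc_l|1^l0^{n-l}\rangle$ and apply the gate to each qubit. Measure $l$ in the Fourier basis with a uniformly random offset. The resulting estimate $y$ has density proportional to $G(\theta-y)^2$.

For $\epsilon<|x|\le\pi$ the Chebyshev factor is bounded by 1 in absolute value, so $G^2$ has integral at most $2\pi m$ there. Fix $a\in(0,1)$. For $|x|\le a\epsilon$, the second factor is at least $2m/\pi$ and the first is at least $\frac12\exp((1-o(1))\sqrt{1-a^2}\,n\epsilon/2)$. The failure probability is therefore at most

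$$(\pi^3/a)\exp\big(-(1-o(1))\sqrt{1-a^2}\,n\epsilon\big).$$

Since $a$ is arbitrary, the lemma follows. $\square$

**Theorem 5.** For every $c>4$ there is an algorithm such that, for every $\theta$, almost surely $\limsup_t t\,|\theta_t-\theta|/\ln\ln t\le c$.

**Proof.** Use the doubling algorithm, applying Lemma 2 for large $k$ with $n=2^k$ and $\epsilon=(c/4)2^{-k}\ln k$. The failure probabilities are at most $k^{-c/4+o(1)}$, which is summable. The $k$th answer is displayed only at times $2^k\le t<2^{k+2}$. $\square$

### 5.2 A Lower Bound

**Theorem 6.** For every algorithm and almost every $\theta$, almost surely $\limsup_t t\,|\theta_t-\theta|/\ln\ln t\ge1$.

**Lemma 3.** For uniform $\theta$, every algorithm of at most $n$ steps errs by more than $\epsilon$ with probability at least $\exp(-(1+o(1))n\epsilon)$.

**Proof.** Round the estimate to a finite grid of spacing at most $1/n$. Put $\epsilon'=\epsilon+1/n$ and $\alpha=\epsilon'+1/n$. As in the polynomial method [1], all amplitudes are polynomials of degree at most $n$ in $e^{i\theta}$. So the probability $p_y(\theta)$ of answering the grid point $y$ is a nonnegative trigonometric polynomial of degree at most $n$. Define

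$$O_y=\int_{|\theta-y|>\epsilon'}p_y(\theta)\,d\theta,\qquad F(x)=\int_{x-1/n}^{x+1/n}\big(p_y(y+u)+p_y(y-u)\big)\,du .$$

The function $F$ is even, so it is a polynomial of degree at most $n$ in $\cos x$. It lies in $[0,2O_y]$ when $\alpha\le|x|\le\pi$.

A polynomial of degree at most $n$ that is bounded by 1 on $[-1,1]$ is bounded by $T_n(z)$ at $z\ge1$. Rescaling $[-1,\cos\alpha]$ to $[-1,1]$, we get for all $x$

$$F(x)\le2O_y\,T_n(2\sec^2(\alpha/2)-1)=2O_y\,T_{2n}(\sec(\alpha/2))\le2O_y\,e^{2n\tan(\alpha/2)} .$$

The arc $|\theta-y|\le\epsilon'$ is covered by $\lceil n\epsilon'\rceil$ windows of length $2/n$. Hence

$$\int p_y\le O_y\big(1+2\lceil n\epsilon'\rceil e^{2n\tan(\alpha/2)}\big)=O_y\,e^{(1+o(1))n\epsilon}.$$

Sum over $y$. The left sides add up to $2\pi$, and $\sum_yO_y/(2\pi)$ is at most the probability that the unrounded estimate errs by more than $\epsilon$. $\square$

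**Proof of Theorem 6.** Fix $c<1$, and choose $\rho,\eta\in(0,1)$ with $c'=c(1+2\rho)(1+\eta)<1$. Let $\epsilon_k=c\,2^{-k}\ln k$. Call an answer correct if it is within $\epsilon_k$ of $\theta$, and acceptable if it is within $(1+2\rho)\epsilon_k$.

The auditor uses $2^k$ steps to estimate $\theta$ within $\rho\epsilon_k$. It accepts if the given answer is within $(1+\rho)\epsilon_k$ of its estimate. By Lemma 2 it works at all large levels. By Lemma 3 the uniform prior has $R_k\ge k^{-c'-o(1)}$, whose sum diverges.

Suppose that, for uniform $\theta$, an algorithm is correct at all levels $k\ge k_0$ with probability $p>0$. Choose a uniform angle $\phi$, simulate the algorithm on $\theta+\phi$, and subtract $\phi$ from its answers. The new algorithm succeeds with probability $p$ on every instance, contradicting Section 3.3. Now let $c\to1$ along a sequence. $\square$

### 5.3 Efficiency

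For one prescribed $\epsilon$ and constant confidence, $O(1/\epsilon)$ steps suffice. To reach and keep every small accuracy $\epsilon$, the optimal time is between 1 and 4 times $\epsilon^{-1}\ln\ln(1/\epsilon)$. We have not determined the constant. The factor 4 arises because the doubling algorithm discards its quantum state at each checkpoint.

## 6 Applications

In the case studies we built the auditors by hand. We now show that, for the tasks considered in [9], a sequential algorithm supplies its own auditor. Throughout, $A$ is $\delta$-valid on every instance.

### 6.1 Estimation

Let the target $\mu(\theta)$ lie in any metric space, in any model of access. An answer is correct at level $k$ if it is within $\epsilon_k$ of $\mu(\theta)$.

**Corollary.** Suppose that $\delta\le1/3$, and that $\epsilon_{k+l}\le\rho\epsilon_k$ for all $k$, where $l\ge0$ is an integer. Then there are algorithms $B_k$ of at most $(1+\eta)2^k$ steps such that, on every instance,

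$$\sum_k\Pr_\theta\big[\,d(B_k,\mu(\theta))>(1+2\rho)\epsilon_k\,\big]=O\big(\delta\,(l+\log(2/\eta))\big).$$

**Remark.** The choice $l=0$, $\rho=1$ is always allowed. If the error decreases polynomially in time, $\rho$ can be made arbitrarily small.

**Proof.** To audit $(j,a)$, run a fresh copy of $A$ up to level $j+l$. Accept if its answer is within $(1+\rho)\epsilon_j$ of $a$. With probability at least $2/3$, that answer is within $\rho\epsilon_j$ of $\mu(\theta)$. In that case a correct $a$ is accepted, and an $a$ at distance more than $(1+2\rho)\epsilon_j$ is rejected. Apply Theorem 1 with $s=2^l$. $\square$

The same idea covers accuracies that depend on the instance, as relative errors do. Run a fresh copy up to level $j$, and accept if its answer and $a$ lie in a common set $C_j(\theta')$. This is an auditor of cost 1, provided $C_j^+(\theta)$ is the union of all sets $C_j(\theta')$ that meet $C_j(\theta)$.

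### 6.2 Hypothesis Selection

Consider any class of hypotheses with losses in $[0,1]$. A step evaluates a chosen hypothesis on a fresh example, so all racing strategies are allowed. Call a hypothesis correct if its expected loss is within $\epsilon_k$ of the infimum over the class, and acceptable if it is within $3\epsilon_k$. Assume that $\epsilon_k\ge2^{-k/2}$ and $\delta\le1/6$.

To audit $(j,a)$, obtain a level-$j$ answer $a'$ from a fresh copy of $A$. Evaluate each of $a$ and $a'$ on $8\cdot2^j$ examples. Accept unless the average loss of $a$ exceeds that of $a'$ by more than $3\epsilon_j/2$.

If $a$ is correct, the true difference is at most $\epsilon_j$. If $a$ is unacceptable and $a'$ is correct, it exceeds $2\epsilon_j$. By Hoeffding's inequality, a deviation of $\epsilon_j/2$ in a given direction has probability at most $e^{-2}<1/6$. So Theorems 1 and 2 apply with $s=17$, whatever the size of the class.

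### 6.3 Estimators That Report Their Own Accuracy

The estimators of [9] output an error bound together with each estimate, that is, an interval. Its width may depend on features of the instance that cannot be audited. We can still make the coverage errors summable, at a constant factor in time, by multilevel Monte Carlo [10].

**Theorem 7.** Suppose that $A$ outputs closed intervals $I_k$ that all contain $\mu$ with probability at least $1-\delta\ge3/4$. For every integer $m\ge1$ there are algorithms of at most $300\,m\,2^k$ steps that output intervals $\hat I_k$ with the following properties.

(a) $\sum_k\Pr[\mu\notin\hat I_k]\le18\delta/m$.

(b) For every $k$ and every closed interval $K$, if $\Pr[I_k\subseteq K]\ge3/4$ then $\Pr[\hat I_k\subseteq K]\ge1-36/\sqrt m$.

**Proof.** Replace the intervals by their running intersections, and put $I_{-1}=\mathbb R$. Let $m_r=m(r+1)^4$. For each $j\le k$, run $m_{k-j}$ fresh copies of $A$ up to level $j$. This takes at most $2^k\sum_rm_r2^{-r}=300\,m\,2^k$ steps.

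Let $Z(x)$ be the sum over $j\le k$ of the fraction of the $j$th group of copies for which $x\in I_{j-1}\setminus I_j$. Then $E\,Z(x)=\Pr[x\notin I_k]$. Output the smallest closed interval containing $\{x:Z(x)<1/2\}$.

For (a), let $f_j=\Pr[\mu\in I_{j-1}\setminus I_j]$, so that $\sum_jf_j\le\delta\le1/4$. By Chebyshev's inequality,

$$\Pr[Z(\mu)\ge1/2]\le16\sum_{j\le k}f_j/m_{k-j}.$$

Summing over $k$ gives at most $16\delta\sum_r1/m_r\le18\delta/m$.

For (b), each fraction in $Z$ is a signed sum of four empirical distribution functions of endpoints. (Place both endpoints of an empty interval at $+\infty$.) An empirical distribution function of $n$ points has uniform deviation above $u$ with probability at most $2e^{-2nu^2}$ [18], so its mean deviation is at most $\sqrt{\pi/(2n)}$. Hence

$$E\sup_x|Z(x)-E\,Z(x)|\le4\sum_r\sqrt{\pi/(2m_r)}\le9/\sqrt m .$$

Outside $K$ we have $E\,Z(x)\ge3/4$. So $\hat I_k\subseteq K$ unless this supremum exceeds $1/4$, and Markov's inequality gives (b). $\square$
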